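# A simple and faster approximation scheme for the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple knapsack problem (MKP) asks for a most profitable selection of items that fits into given bins of arbitrary capacities. Jansen proved that MKP has an efficient polynomial time approximation scheme (EPTAS) with running time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(|I|)$, where $|I|$ is the input length. We give a short proof of this theorem whose only outside tool is linear programming. The algorithm is deterministic and runs in time $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+\mathrm{poly}(|I|)$, a bound that Jansen obtained only under a round-up conjecture for bin packing.

## 1 Introduction

An instance $I$ of MKP consists of a set $\mathcal A$ of $n$ items and a set $\mathcal B$ of $m$ bins, with positive rational numbers $\mathrm{size}(a)$ and $\mathrm{profit}(a)$ for each item $a$ and $c(b)$ for each bin $b$. A *packing* assigns some of the items to bins so that each bin $b$ receives total size at most $c(b)$. We write $OPT(\mathcal A,\mathcal B)$ for the largest total profit of a packing.

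A polynomial time approximation scheme (PTAS) finds a packing of profit at least $(1-\epsilon)OPT(\mathcal A,\mathcal B)$ in polynomial time for every fixed $\epsilon>0$. It is an EPTAS if the degree of the polynomial does not depend on $\epsilon$.

**Results.** The first PTAS is due to Kellerer [14] for identical capacities and to Chekuri and Khanna [2] for arbitrary ones. Jansen found an EPTAS [10] and then lowered its running time to $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(|I|)$ [11, Theorem 1.1]. This was still reported as the best known bound in 2026 [3]. The exponential time hypothesis excludes running time $2^{o(1/\epsilon)}\mathrm{poly}(|I|)$ [12]. We prove Jansen's theorem in the following stronger form.

**Theorem 1.1** *There is a deterministic algorithm that, given an instance $I=(\mathcal A,\mathcal B)$ of MKP and $\epsilon\in(0,1/2]$, computes a packing of profit at least $(1-\epsilon)OPT(\mathcal A,\mathcal B)$ in time*
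$$2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+\mathrm{poly}(|I|),$$
*where the polynomial is independent of $\epsilon$.*

In [11] this running time is derived from the conjecture that the configuration linear program (LP) for bin packing with different bin sizes has a constant additive integrality gap. Recent preprints give counterexamples to that conjecture already for identical bins [4, 15]. Theorem 1.1 does not rely on it.

**Techniques.** The proof in [11] approximates an LP of exponential size and rounds it through strip packing and a minimum cost flow. It also extends the Karmarkar–Karp theorem [13] to unequal bins, and it treats the largest bins by a case analysis on both profits and sizes. We need none of these steps.

Our outline comes from the dynamic algorithm of Eberle, Megow, Nölke, Simon and Wiese [6], which is the closest earlier work. They round the items to $(\epsilon^{-1}\log n)^{O(1)}$ types without knowing the optimum. They treat a similar number of largest bins separately, filling them fractionally with low profit items, and they keep some further bins empty to absorb the error of rounding a basic LP solution. However, they call Jansen's scheme to pack the largest bins, so their work does not give an independent proof of it.

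Two changes turn this outline into a short, self-contained proof.

- We guess the high profit items of an optimum solution, and only then group them by size within profit ranges of ratio 2. So few sizes remain that a plain dynamic program can pack the largest bins.
- We shorten configurations by profit instead of size. A configuration consists of $O(1/\epsilon)$ items and as many copies of one further type as fit. The LP can then be written out in full, and no item is ever classified as large or small for a bin.

The basic tools are known. Rounding profits and guessing a prefix of each profit class follows [2]. Linear grouping is due to Fernandez de la Vega and Lueker [7] and is applied to profit classes in [2]. Enumerating the most profitable items and treating the others fractionally is standard for knapsack problems [9], also within a single LP [1, 16]. The dynamic program and the passage from a product to a sum in the running time are standard as well and appear in [11].

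**Organization of the paper.** Section 2 treats instances with few item types and some spare bins. Section 3 reduces the general problem to this case and proves Theorem 1.1. Throughout, $k$ is a positive integer, $\delta=1/k$, and logarithms are to base 2. Intermediate instances may have bins of capacity zero.

## 2 Instances of MKP with Few Item Types

The *type* of an item is the pair formed by its size and its profit. In this section there are at most $D$ types, and type $t$ has $n_t$ items of size $s_t$ and profit $p_t$. We are given a threshold $\theta>0$. Profits up to $\theta$ are called *low*, and larger ones *high*.

We are also given a partition $\mathcal B=\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$ in which $\mathcal B_2$ consists of $D+1$ bins, each at least as large as every bin of $\mathcal B_3$. Let $F$ be the total capacity of $\mathcal B_1$. A set of items is *admissible* if it is the disjoint union of

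- a set of low profit items of total size at most $F$, and
- a set that can be packed into $\mathcal B_3$.

We compute a packing that is almost as profitable as every admissible set, using $\mathcal B_2$ as spare bins. The steps are:

1. Compute an optimal vertex of an LP with few configurations for each bin of $\mathcal B_3$.
2. Use this vertex to reserve places in the bins, and fill the places with items.

### 2.1 The linear program

We write a multiset of types as a vector of multiplicities, with $e_t$ standing for one copy of type $t$. A *core* for bin $b$ is a multiset $K$ with at most $k$ elements and $\mathrm{size}(K)\le c(b)$. The *configurations* for $b$ are the cores $K$ and the multisets
$$K+\left\lfloor \frac{c(b)-\mathrm{size}(K)}{s_t}\right\rfloor e_t ,$$
where $K$ is a core and $t$ is a type. There are at most $(D+1)^{k+1}$ configurations for $b$, and each fits into $b$. We allow a configuration to contain more than $n_t$ copies of type $t$.

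The LP has a variable $y_{b,C}\ge0$ for each $b\in\mathcal B_3$ and each configuration $C$ for $b$, and a variable $z_t\ge 0$ for each low profit type $t$. For high profit types we put $z_t=0$. With the abbreviation $x_t=z_t+\sum_{b,C}C_t\,y_{b,C}$, it reads

$$
\begin{aligned}
\max\quad &\textstyle\sum_t p_t x_t\\
\text{subject to}\quad &x_t\le n_t &&\text{for each type } t,\\
&\textstyle\sum_C y_{b,C}=1 &&\text{for each } b\in\mathcal B_3,\\
&\textstyle\sum_t s_t z_t\le F.
\end{aligned}
$$

The feasible region is bounded. It is nonempty because the empty multiset is a configuration. Let $OPT(LP)$ denote the optimal value.

**Lemma 2.1** *For every admissible set $S$ we have $OPT(LP)\ge(1-\delta)\,\mathrm{profit}(S)$.*

**Proof:** Let $z_t$ count the items of type $t$ in the first part of $S$, so that $\sum_t s_tz_t\le F$. Fix a packing of the second part and consider a bin $b\in\mathcal B_3$. If it holds at most $k$ items, they form a configuration, to which we give weight 1.

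Otherwise write its content as $K+R$, where $K$ consists of the $k$ most profitable items. Put $f=c(b)-\mathrm{size}(K)\ge\mathrm{size}(R)>0$ and $\lambda_t=R_ts_t/f$. Then $\sum_t\lambda_t\le1$. Give weight $\lambda_t$ to $K+\lfloor f/s_t\rfloor e_t$ for each type $t$ in $R$, and give the remaining weight $1-\sum_t\lambda_t$ to $K$. The contribution of $b$ to $x_t$ is
$$K_t+\lambda_t\lfloor f/s_t\rfloor\ \in\ [\,K_t+R_t-\lambda_t,\ K_t+R_t\,].$$
By the upper bound, $x_t$ is at most the number of items of type $t$ in $S$, so the solution is feasible. By the lower bound, the profit lost in $b$ is at most
$$\sum_t\lambda_tp_t\le\max_{t:\,R_t>0}p_t\le\delta\,\mathrm{profit}(K).$$
Summing over the bins proves the claim. ∎

### 2.2 Rounding a vertex

**Lemma 2.2** *From an optimal vertex $(y,z)$ of the LP we can construct a packing into $\mathcal B$ of profit at least $OPT(LP)-(D+|\mathcal B_1|)\theta$.*

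**Proof:** We first pack *places*. A place of type $t$ has size $s_t$ and can later receive one item of that type.

Apart from nonnegativity, the LP has at most $|\mathcal B_3|+D+1$ constraints, so at most this many variables are positive at a vertex. Each $b\in\mathcal B_3$ has a positive variable $y_{b,C}$. Choose one and reserve the places of $C$ in $b$. At most $D+1$ positive $y$-variables remain. Give the configuration of each its own bin of $\mathcal B_2$, where it fits. As $y_{b,C}\le1$, we have reserved at least $x_t-z_t$ places of type $t$.

Next, lay the bins of $\mathcal B_1$ end to end on the interval $[0,F]$. Take $\lfloor z_t\rfloor$ places of each type $t$ and lay them end to end in the same interval. Discard each place that has a boundary between two bins in its interior. At most $|\mathcal B_1|$ places are discarded, and each of the others lies within one bin. Write $z_t-\ell_t$ for the number of surviving places of type $t$. Then $\ell_t\ge0$ and $\sum_t\ell_t\le D+|\mathcal B_1|$, and $\ell_t=0$ for high profit types.

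Altogether there are at least $x_t-\ell_t$ places of type $t$, and there are $n_t\ge x_t$ items of that type. Filling as many places as possible therefore gives profit at least
$$\sum_tp_t(x_t-\ell_t)\ge OPT(LP)-(D+|\mathcal B_1|)\theta.\qquad∎$$

An optimal vertex of a rational LP with a nonempty bounded feasible region can be computed in time polynomial in its encoding length [17]. The two lemmas thus give the following result.

**Theorem 2.1** *Under the assumptions of this section, we can compute in time $(D+1)^{O(k)}\mathrm{poly}(|I|)$ a packing whose profit is at least $(1-\delta)\,\mathrm{profit}(S)-(D+|\mathcal B_1|)\theta$ for every admissible set $S$.*

## 3 General Instances of MKP

Now let the instance be arbitrary. We delete the items that fit into no bin and assume that $n\ge1$ items remain. Set
$$k=\lceil 7/\epsilon\rceil,\qquad L=\lfloor\log(kn)\rfloor+1,\qquad D=(kL)^2,$$
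$$N=2k^2(D+1),\qquad d=k(\lceil\log N\rceil+1).$$
The algorithm has four steps:

1. Round the profits and guess the set $H$ of high profit items in an optimum solution. It has fewer than $N$ elements.
2. Round the sizes so that at most $D$ types remain and $H$ has at most $d$ sizes.
3. Guess a partition $\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$ of the bins and the set $U\subseteq H$ that goes into $\mathcal B_1$. Pack $U$ by dynamic programming.
4. Apply Theorem 2.1 to the remaining items and capacities.

To *guess* means to try all candidates, and we return the best packing found. Sizes are rounded up and profits down. Hence every packing found stays feasible, and loses no profit, when the rounding is undone.

### 3.1 Profit classes and high profit items

Scale the profits so that the largest is $kn$. Then $OPT(\mathcal A,\mathcal B)\ge kn$, so deleting all items of profit less than 1 costs at most $\delta\,OPT(\mathcal A,\mathcal B)$. Every other profit lies in an interval $[2^j,2^{j+1})$ with $0\le j<L$. We call $j$ its *level* and round the profit down to a multiple of $\delta2^j$. This preserves the level and loses at most a $\delta$-fraction of the profit. From now on $OPT$ denotes the optimum value of this instance, so
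$$OPT\ge(1-2\delta)\,OPT(\mathcal A,\mathcal B).\tag{1}$$

Items of equal profit form a *class*. There are at most $k$ classes per level, and hence at most $kL$ in total. Order all items by nondecreasing size, breaking ties once and for all. In any packing, $q$ items of a class can be replaced by the first $q$ items of that class. We can therefore fix an optimum solution whose item set $S^*$ meets every class in a prefix.

We guess the power of two $P$ with $OPT<P\le2\,OPT$. If $p_{\max}$ is the largest profit, the candidates are the at most $L$ powers of two in $(p_{\max},2np_{\max}]$. Put $\theta=P/N$. For each candidate, the high profits lie in $(P/N,P)$. They therefore occupy at most $\lceil\log N\rceil+1=d/k$ levels and form at most $d$ classes.

For the correct $P$, the set $H$ of high profit items in $S^*$ has fewer than $N$ elements, because $OPT<N\theta$. We guess $H$ by trying all sets of fewer than $N$ items that consist of one prefix of each high profit class. There are at most $N^d$ such sets. All high profit items outside $H$ are deleted.

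### 3.2 Rounding the sizes

We divide the remaining items into *lists*, each ordered by size. Every low profit class is a *low list*. For each level, the items of $H$ on that level form a *high list*. Within a list, profits differ by a factor of less than 2.

Each list $a_1,\dots,a_r$ is cut from left to right into *groups*. The group that starts at $a_i$ contains

- $\lfloor\delta i\rfloor+1$ items if the list is low,
- $\lfloor\delta r\rfloor+1$ items if the list is high,

except that the last group may be shorter. We round the size of every item up to the largest size in its group.

**Lemma 3.1** *For every guess, $H$ is divided into at most $d$ groups, and the rounded instance has at most $D$ types.*

**Proof:** In a high list, every group but the last has more than $\delta r$ items, so there are at most $k$ groups. There are at most $d/k$ high lists, which proves the first claim.

In a low list, the starting position grows by a factor of more than $1+\delta$ from one group to the next. Since $(1+\delta)^{kL}\ge2^L>n$, there are at most $kL$ groups. Each of the at most $kL$ classes, low or high, lies in a single list and so has at most $kL$ rounded sizes. This proves the second claim. ∎

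**Lemma 3.2** *For the correct $P$ and $H$, there is a set $S\subseteq S^*$ with $\mathrm{profit}(S)\ge(1-2\delta)OPT$ that meets every list in a prefix and can be packed with the rounded sizes.*

**Proof:** The set $S^*$ meets a list $a_1,\dots,a_r$ in a prefix $a_1,\dots,a_q$, with $q=r$ if the list is high. Put $g=\lfloor\delta q\rfloor$. For both kinds of list, a group meeting this prefix has at most $g+1$ items. So for $i\le q-g$, the rounded size of $a_i$ is at most the original size of $a_{i+g}$.

In the packing of $S^*$, drop $a_{q-g+1},\dots,a_q$ and move $a_i$ to the position of $a_{i+g}$ for all $i\le q-g$. We drop at most $\delta q$ items, each worth at most twice the average profit in the prefix. Thus we lose at most a $2\delta$-fraction of the profit of the prefix. Doing this for all lists gives $S$. ∎

From now on, all sizes are the rounded ones.

### 3.3 The largest bins

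Order the bins so that $c(b_1)\ge c(b_2)\ge\cdots$, appending bins of capacity zero until there are at least $k(D+1)$. Split the first $k(D+1)$ bins into $k$ *blocks* of $D+1$ consecutive bins. We guess one block and call it $\mathcal B_2$. The bins before it form $\mathcal B_1$ and those after it form $\mathcal B_3$. This partition is as required in Section 2, and
$$(D+|\mathcal B_1|)\,\theta\le k(D+1)\,P/N=\delta P/2.\tag{2}$$

We also guess a set $U\subseteq H$ that consists of one prefix of each group of $H$. By Lemma 3.1 there are at most $N^d$ candidates.

To pack $U$ into $\mathcal B_1$, describe a selection of items by its vector of counts per group of $H$. Let $V_i$ be the set of vectors in $\{0,\dots,N-1\}^d$ that can be packed into $b_1,\dots,b_i$. Then $V_0=\{0\}$, and $v\in V_i$ if and only if $v=u+w$ for some $u\in V_{i-1}$ and some $w\ge0$ of total size at most $c(b_i)$. By examining at most $N^{2d}$ pairs per bin, we find a packing of $U$ into $\mathcal B_1$ if one exists. If none exists, we discard the guess.

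The *residual instance* arises by deleting the items of $U$ and reducing the capacity of each bin of $\mathcal B_1$ by its load. The total capacity left in $\mathcal B_1$ is
$$F=\sum_{b\in\mathcal B_1}c(b)-\mathrm{size}(U),$$
whichever packing of $U$ was found. We apply Theorem 2.1 to the residual instance and add the result to the packing of $U$.

**Lemma 3.3** *For the correct $P$ and $H$ and some choice of $\mathcal B_2$ and $U$, the set $U$ can be packed into $\mathcal B_1$, and the residual instance has an admissible set $S'$ with*
$$\mathrm{profit}(U)+\mathrm{profit}(S')\ge(1-3\delta)OPT.$$

**Proof:** Take a packing of the set $S$ from Lemma 3.2. For every group $G$, the items of $S\cap G$ form a prefix of $G$ and have equal size. Permute them among their positions so that their order agrees with the order of the bins. Then, for every $i$, the bins $b_1,\dots,b_i$ together hold a prefix of each group.

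Let $\mathcal B_2$ be a block of least profit in this packing. It holds profit at most $\delta\,OPT$. Let $U$ be the set of high profit items in $\mathcal B_1$, which by the previous paragraph is one of our candidates. Let $S'$ consist of the low profit items in $\mathcal B_1$ and all items in $\mathcal B_3$. The former share $\mathcal B_1$ with $U$, so their total size is at most $F$. Hence $S'$ is admissible. The only items of $S$ missing from $U\cup S'$ are those in $\mathcal B_2$. ∎

### 3.4 Profit and running time

**Proof of Theorem 1.1:** Consider the guesses of Lemma 3.3. By Theorem 2.1, inequality (2) and $P\le2\,OPT$, we obtain profit at least
$$\mathrm{profit}(U)+(1-\delta)\,\mathrm{profit}(S')-\delta\,OPT\ \ge\ (1-5\delta)OPT.$$
By (1), this is at least $(1-7\delta)OPT(\mathcal A,\mathcal B)\ge(1-\epsilon)OPT(\mathcal A,\mathcal B)$.

There are at most $L\cdot N^d\cdot k\cdot N^d$ guesses for $(P,H,\mathcal B_2,U)$. For each, the dynamic program takes time $N^{O(d)}\mathrm{poly}(|I|)$. So does the algorithm of Theorem 2.1, since $D+1\le N$ and $k\le d$. As $N=O(k^4L^2)$ and $d=O(k\log(kL))$, the total time is
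$$2^{O(k\log^2(kL))}\,\mathrm{poly}(|I|).$$

It remains to remove $L$ from the exponent.

- If $L\le k^2$, then $k\log^2(kL)\le9k\log^2k$.
- If $L>k^2$, then $k\log^2(kL)\le\frac94\sqrt L\log^2L=O(L)$, and $2^{O(L)}=(kn)^{O(1)}$.

In both cases the time is at most $XY$, where $X=2^{O(k\log^2k)}$ and $Y=\mathrm{poly}(|I|)$ with absolute constants. Since $XY\le X^2+Y^2$ and $k=\lceil7/\epsilon\rceil$, the theorem follows. ∎

## 4 Remark

We have counted bit operations, whereas [11] writes the polynomial term as $\mathrm{poly}(n)$. Theorem 1.1 also holds with $\mathrm{poly}(n)$ if we count arithmetic operations and assume $m\le n$. The assumption is harmless, as only the $n$ largest bins are needed.

Indeed, Frank and Tardos [8] give a strongly polynomial algorithm that turns $w\in\mathbb Q^r$ into $\bar w\in\mathbb Z^r$, with entries of $O(r^3)$ bits, such that $w\cdot v$ and $\bar w\cdot v$ have the same sign for all $v\in\{-1,0,1\}^r$. Applied to the vector of all sizes and capacities, it leaves the set of packings unchanged. The rounded profits of Section 3.1 have $O(\log(kn))$ bits. The algorithm then works on an instance whose length is polynomial in $n$ and $\log k$.
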